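\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\vol}{vol}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{The optimal oracle complexity of finding stationary points of\\
Lipschitz para-convex functions in dimension $n\ge 20$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bundle methods for para-convex (weakly convex) functions add a quadratic term to the objective and collect cutting planes of the resulting convex function. We determine how many evaluations the best first-order method for such functions needs in a given dimension. Let $f:\R^n\to\R$ be $G$-Lipschitz, let $f+\frac{\rho}{2}\norm{\cdot}^2$ be convex, and let $f(0)-\inf f\le\Delta$. The task is to find a point at which the gradient of the Moreau envelope has norm at most $\epsilon$. For every $n\ge20$, and every $\epsilon$ below a threshold that depends only on $\rho$, $G$ and $\Delta$, the worst-case number of evaluations is
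\[
\min\Big\{n,\frac{G^2}{\epsilon^2}\Big\}\,\frac{\rho\Delta}{\epsilon^2}
\]
up to absolute constant factors. The lower bound holds for randomized algorithms that receive the whole subdifferential. Its proof hides a random valley under plateaus of many sizes, all in the same $n$ coordinates. The upper bound is attained by a deterministic bundle method that keeps its cutting planes when the prox-center moves. Only evaluations are counted, not arithmetic operations.
\end{abstract}

\section{Introduction}
Bundle methods go back to Lemar\'echal \cite{Lem} and Wolfe \cite{Wolfe}. They store the information returned by an oracle in a cutting-plane model, and they alternate between \emph{minor iterations}, which improve the model, and \emph{major iterations}, which move the prox-center. For convex functions the value of stored information is well understood \cite{NY}. A relative accuracy $\epsilon$ costs $\Theta(\epsilon^{-2})$ evaluations in high dimension, where the subgradient method is optimal. In a fixed dimension $n$ and for small $\epsilon$, cutting planes reduce the cost to the optimal $\Theta(n\ln(1/\epsilon))$.

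Our subject is the nonconvex problem
\begin{equation}\label{p}
\underset{x\in\R^n}{\operatorname{minimize}}\quad f(x),
\end{equation}
where $f$ is $G$-Lipschitz, $f+\frac\rho2\norm{\cdot}^2$ is convex and $f(0)-\inf f\le\Delta$. Hare and Sagastiz\'abal \cite{HS} treat functions that have this convexity property locally by building cutting planes of a convexified objective. Liu, Eberhard and Luo \cite{LEL} combine the same model with a box trust region, so that every subproblem is a linear program. They prove convergence when the convexification succeeds, but give no bound on the work. In their nonconvex tests the ratio of minor to major iterations is below six in dimension at most $12$ and exceeds forty in some runs in dimension $50$. This raises a question that does not depend on the choice of subproblem. How many evaluations per major iteration are unavoidable in dimension $n$, and how much is saved by carrying cutting planes from one prox-center to the next?

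Call $x$ \emph{$\epsilon$-stationary} if the Moreau envelope of $f$ with parameter $2\rho$ has a gradient of norm at most $\epsilon$ at $x$, and put
\begin{equation}\label{TG}
T:=\rho\Delta/\epsilon^2,\qquad \Gamma:=G/\epsilon .
\end{equation}
Subgradient methods find such a point with $O(\Gamma^2T)$ evaluations \cite{DD,DG}, and bounds of order $\epsilon^{-4}$ are also known for proximal bundle methods \cite{LMZ}. The optimality of this dimension-free rate is the subject of Li and Pan \cite{LP}, and K.~Liu \cite{KL} studies randomized parallel algorithms. In a fixed dimension one can do much better. Solving $O(T)$ proximal subproblems separately by a cutting-plane method costs $O(nT\ln\Gamma)$ evaluations; see \cite{DDLPY} for bounds of this type for Goldstein stationarity. Lower bounds in a fixed dimension can be inherited from smooth functions in the plane \cite{Vav,BM,HZ}, but they are of order at most $\sqrt T$. The smooth lower bound $\Omega(T)$ of Carmon, Duchi, Hinder and Sidford \cite{CDHS} spends a new orthogonal direction on every step, so its dimension grows with $T$.

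We close this gap. There are absolute constants $c_*,C_*>0$ such that, if
\begin{equation}\label{regime}
n\ge20\qquad\text{and}\qquad \max\{C_*,\ln\Gamma\}\le T\le c_*\Gamma^3,
\end{equation}
then the number of evaluations needed to find an $\epsilon$-stationary point is
\begin{equation}\label{main}
\Theta\big(\min\{n,\Gamma^2\}\,T\big)
\end{equation}
for deterministic and for randomized algorithms (Corollary~\ref{cor:main}). For fixed $\rho,G,\Delta$ the conditions on $T$ in \eqref{regime} hold for all small $\epsilon$, uniformly in $n$. Thus in each fixed dimension $n\ge20$ the complexity is of order $n\rho\Delta/\epsilon^2$ as $\epsilon\to0$, with no logarithm and no dependence on $G$. To our knowledge both bounds are new in the range $n\ll\Gamma^2$. We claim no novelty for the order $\epsilon^{-4}$ in unbounded dimension, but \eqref{main} shows that this order sets in exactly when $n$ reaches the order of $\Gamma^2$.

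The proofs rest on two ideas. For the upper bound we use the model of \cite{HS,LEL} and evaluate $f$ at centers of gravity, as Levin \cite{Lev} and Newman \cite{New} did for convex functions. The new point is that a major iteration can enlarge the localization set only by a homothety, whose ratio is paid for by the decrease of $f$. Hence the cost $n\ln\Gamma$ is incurred once and not $T$ times.

The lower bound is the main part of the paper. It hides a long descending path, an idea due to Aldous \cite{Ald} and used for smooth functions in \cite{Vav,BM,HZ}. The cross-section of our path is an infinity norm, which discloses one coordinate per evaluation as in the convex lower bounds of \cite{NY,BGP}. The difficulty is that para-convexity forces a deep trench to be wide, and a wide trench can be followed with long steps. We overcome it by nesting trenches on $O(\ln\ln T)$ scales, in such a way that the losses at the different scales are summable and no new coordinates are needed.

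Section~\ref{sec:prop} fixes the function class and the oracle. Section~\ref{sec:alg} presents the bundle method and the upper bound. The hard functions are built in Section~\ref{sec:hard}, and the lower bound is proved in Section~\ref{sec:low}.

We write $\norm{\cdot}$ and $\norm{\cdot}_\infty$ for the Euclidean and infinity norms, $B(x,r)$ for a closed Euclidean ball, $f'(x;V)$ for a one-sided directional derivative, and $t_+:=\max\{t,0\}$.

\section{Properties of the objective function}\label{sec:prop}
We use the terminology of \cite{LEL}, except that para-convexity is required on the whole space.

\begin{definition}[para-convexity]
A function $f:\R^n\to\R$ is \emph{para-convex with respect to} $\rho\ge0$ if $g:=f+\frac\rho2\norm{\cdot}^2$ is convex. Its subdifferential is $\partial f(x):=\partial g(x)-\rho x$, which does not depend on the admissible $\rho$.
\end{definition}

The following facts are immediate from their convex counterparts; see \cite{RW}.
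\begin{itemize}
\item[(W1)] Para-convexity with respect to a given $\rho$ can be checked on a small ball around each point. It is preserved by finite-valued suprema, and parameters add under sums. A $C^2$ function whose Hessian has norm at most $\rho$ is para-convex with respect to $\rho$.
\item[(W2)] If $s\in\partial f(x)$, then $\la s,V\ra\le f'(x;V)$ for all $V$, and
$f(y)\ge f(x)+\la s,y-x\ra-\frac\rho2\norm{y-x}^2$ for all $y$.
\item[(W3)] For a maximum of finitely many para-convex functions, the subdifferential is the convex hull of the subdifferentials of the active functions. The directional derivative is the largest of their directional derivatives.
\end{itemize}

\begin{definition}[$\epsilon$-stationarity]
Let $f$ be para-convex with respect to $\rho>0$. For $a>\rho$ the function $f+\frac a2\norm{\cdot-x}^2$ has a unique minimizer $P_a(x)$. Its minimum value is the \emph{Moreau envelope} $e_a(x)$, and
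\begin{equation}\label{prox}
\nabla e_a(x)=a(x-P_a(x))\in\partial f(P_a(x)).
\end{equation}
The point $x$ is \emph{$\epsilon$-stationary} if $\norm{\nabla e_{2\rho}(x)}\le\epsilon$.
\end{definition}

\begin{definition}[function class and algorithms]
The class $\mathcal F_n(\rho,G,\Delta)$ consists of the $G$-Lipschitz functions on $\R^n$ that are para-convex with respect to $\rho$ and satisfy $f(0)-\inf f\le\Delta$. A \emph{query}, or \emph{evaluation}, at $x$ has the \emph{answer} $(f(x),\partial f(x))$. A deterministic algorithm chooses each query, and finally its output, as a measurable function of the previous answers. A randomized algorithm may also use a random seed independent of $f$.
\end{definition}

Granting the whole subdifferential only strengthens the lower bound. The method of the next section uses one arbitrary subgradient per evaluation.

\section{A bundle method that keeps its cutting planes}\label{sec:alg}
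In this section $f$ is $G$-Lipschitz and para-convex with respect to $\rho>0$, and $f(x^0)-\inf f\le\Delta$.

\subsection{The Model and the Algorithm}
Let $a>0$ be a convexification parameter, $x$ the prox-center, and $y_i$, $i\in I$, the bundle points, with $s_i\in\partial f(y_i)$. As in \cite{HS,LEL}, take the cutting-plane model of $f+\frac a2\norm{\cdot-x}^2$ generated at the $y_i$. Adding $\frac a2\norm{\cdot-x}^2$ to it gives
\begin{equation}\label{model}
\psi(y):=\max_{i\in I}\Big\{f(y_i)+\la s_i,y-y_i\ra-\frac a2\norm{y-y_i}^2\Big\}+a\norm{y-x}^2 .
\end{equation}
Every piece of $\psi$ has Hessian $a$ times the identity, so $\psi$ is strongly convex with modulus $a$. If $a\ge\rho$, then $\psi\le f+a\norm{\cdot-x}^2$ by (W2).

\begin{algorithm}[ht]
\caption{Bundle method with rule C or rule Q}\label{alg}
\KwData{initial point $x^0$, parameter $a>0$, tolerance $\epsilon>0$.}
set $\delta\leftarrow\epsilon^2/(16a)$ and $x\leftarrow x^0$, evaluate $f$ at $x^0$ and put $x^0$ into the bundle\;
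form $\psi$ by \eqref{model}, and let $z$ be its minimizer\label{line:loop}\;
\If{$\psi(z)\ge f(x)-2\delta$}{STOP and return $x$\;}
set $K\leftarrow\{y\mid\psi(y)\le f(x)-\delta\}$\;
let $y$ be the center of gravity of $K$ (rule C), or let $y=z$ (rule Q)\;
evaluate $f$ at $y$ and add $y$ to the bundle\;
\If{$f(y)+a\norm{y-x}^2\le f(x)-\delta$}{$x\leftarrow y$\;}
go to line \ref{line:loop}\;
\end{algorithm}

An iteration of Algorithm~\ref{alg} that does not stop is \emph{major} if it changes $x$, and \emph{minor} otherwise. Rule Q is a proximal bundle step. It is included to cover high dimensions.

\subsection{Update of the Model}
Replacing $(f,a,\epsilon)$ by $(f/a,1,\epsilon/a)$ does not change the iterates. We therefore take $a=1$ in the next two lemmas. In an iteration that does not stop, put
\[
H:=f(x)-\delta-\psi(z)>\delta .
\]

\begin{lemma}\label{lem:size}
In an iteration that does not stop, $H\le G^2/2$ and $B\big(z,\frac{\delta}{11G}\big)\subseteq K\subseteq B(x,2G)$.
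\end{lemma}
\begin{proof}
Since $x$ is a bundle point, $\psi(y)\ge f(x)-G\norm{y-x}+\frac12\norm{y-x}^2$. This gives the bound on $H$ and the second inclusion.

Let $y\in K$, let $i$ be active in \eqref{model} at $y$, and put $\xi=\norm{y-y_i}$. Comparing the $i$-th term of the maximum with the term generated at $x$, we get
\[
f(x)+G(\xi+2G)+G\xi-\tfrac12\xi^2\ \ge\ f(x)-4G^2 ,
\]
so $\xi\le6G$. The gradient $s_i-(y-y_i)+2(y-x)$ of the active piece thus has norm at most $11G$. Hence $\psi$ is $11G$-Lipschitz on the convex set $K$. On the boundary of $K$ it equals $\psi(z)+H>\psi(z)+\delta$, and the first inclusion follows.
\end{proof}

The next lemma measures how much information is lost when the prox-center moves.

\begin{lemma}\label{lem:move}
Suppose a major iteration moves the prox-center from $x$ to $x^+$ and the next iteration does not stop. Then the next localization set $K^+$ satisfies
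\[
\ln\vol K^+\le\ln\vol K+3n\,\frac{f(x)-f(x^+)}{\delta}.
\]
\end{lemma}
\begin{proof}
Put $r=\norm{x^+-x}$, so that $f(x^+)+r^2\le f(x)-\delta$. No cutting plane is deleted, so the new model is at least $\psi-\norm{\cdot-x}^2+\norm{\cdot-x^+}^2$. For $y\in K^+$ this gives
\[
\psi(y)\le f(x^+)-\delta+r^2+2\la y-x^+,x^+-x\ra\le f(x)-\delta+2r\norm{y-x^+}.
\]
Let $\eta=\psi(y)-\psi(z)$. Strong convexity gives $\norm{y-z}\le\sqrt{2\eta}$, and also $\norm{x^+-z}\le\sqrt{2H}$ because $x^+\in K$. Therefore $\eta-H\le2\sqrt2\,r(\sqrt\eta+\sqrt H)$, that is, $\sqrt\eta\le\sqrt H+2\sqrt2\,r$. As $H>\delta$,
\[
\eta\le\theta H,\qquad\text{where }\theta:=\big(1+2\sqrt2\,r/\sqrt\delta\big)^2 .
\]
By convexity of $\psi$ we have $z+(y-z)/\theta\in K$. Thus $K^+\subseteq z+\theta(K-z)$. Finally,
\[
\ln\theta\le\frac{4\sqrt2\,r}{\sqrt\delta}\le2\sqrt2\,\frac{\delta+r^2}{\delta}\le3\,\frac{f(x)-f(x^+)}{\delta}.\qedhere
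\]
\end{proof}

\subsection{The Number of Evaluations}
We use Gr\"unbaum's theorem \cite{Gru}: a closed half-space that contains the center of gravity of a convex body contains at least the fraction $1/e$ of its volume.

\begin{theorem}\label{th:upper}
Let $n\ge1$, $a>0$ and $0<\epsilon\le G$. Algorithm~\ref{alg} stops after at most
\begin{align*}
&2+128\,n\,\frac{a\Delta}{\epsilon^2}+3n\ln\frac{352\,G^2}{\epsilon^2}&&\text{evaluations under rule C,}\\
&1+\Big(1+16\,\frac{a\Delta}{\epsilon^2}\Big)\Big(1+816\,\frac{G^2}{\epsilon^2}\Big)&&\text{evaluations under rule Q.}
\end{align*}
Its output is $\epsilon$-stationary if $a=\rho$, and $2\epsilon$-stationary if $a\ge\rho$.
\end{theorem}
\begin{proof}
For the counts we may take $a=1$. Each major iteration lowers $f(x)$ by at least $\delta$, so there are at most $\Delta/\delta$ of them.

\emph{Rule C.} After a minor iteration the new model exceeds $f(x)-\delta$ at the center of gravity of $K$. The next localization set is then a convex subset of $K$ that misses this point. By Gr\"unbaum's theorem, $\ln\vol K$ drops by at least $-\ln(1-1/e)>0.45$. Suppose the first $N$ iterations do not stop, and let $N'$ of the first $N-1$ be minor. Lemmas~\ref{lem:size} and~\ref{lem:move} give
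\[
0.45\,N'\le 3n\Delta/\delta+n\ln(22G^2/\delta).
\]
Hence $N\le1+8n\Delta/\delta+3n\ln(22G^2/\delta)$. Adding the evaluation at $x^0$ gives the first bound.

\emph{Rule Q.} This is the classical estimate for null steps; compare \cite{Kiw}. Consider a minor iteration followed by an iteration that does not stop, and mark the data of the latter by $+$. Strong convexity gives $H-H^+\ge\frac12\norm{z^+-z}^2$. The new piece of the model is convex, exceeds $f(x)-\delta$ at $z$, and has a gradient of norm at most $5G$ there. Hence $H^+\le5G\norm{z^+-z}$. It follows that $H\ge H^++(H^+)^2/(50G^2)$, and so
\[
\frac1{H^+}-\frac1H\ge\frac1{50G^2+H^+}\ge\frac1{51G^2}.
\]
Since $0<1/H<1/\delta$, each prox-center accounts for at most $1+51G^2/\delta$ trial points. This gives the second bound.

\emph{The output.} Now let $a\ge\rho$ be arbitrary, let $x$ be the output and $p=P_{2a}(x)$. Then $e_{2a}(x)\ge\psi(z)\ge f(x)-2\delta$. The function $f+a\norm{\cdot-x}^2$ is strongly convex with modulus $a$, so $\frac a2\norm{x-p}^2\le2\delta$, that is, $2a\norm{x-p}\le\epsilon$. This settles the case $a=\rho$. In general let $\hat p=P_{2\rho}(x)$. From \eqref{prox} and (W2),
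\[
\la 2a(x-p)-2\rho(x-\hat p),\,p-\hat p\ra\ge-\rho\norm{p-\hat p}^2 .
\]
Hence $\rho\norm{p-\hat p}\le2(a-\rho)\norm{x-p}$, and $2\rho\norm{x-\hat p}\le4a\norm{x-p}\le2\epsilon$.
\end{proof}

\begin{remark}
(i) The counts in Theorem~\ref{th:upper} do not require $a\ge\rho$. If $\rho$ is unknown, run rule C with $a=a_0,2a_0,4a_0,\dots$, starting each run at the previous output. Let $k\ge0$ be least with $2^ka_0\ge\rho$. Every output from run $k$ on is $2\epsilon$-stationary. For $\Gamma\ge2$, runs $0,\dots,k$ use $O\big(n\max\{a_0,\rho\}\Delta/\epsilon^2+(k+1)n\ln\Gamma\big)$ evaluations in total. The procedure does not detect that run $k$ has been reached.

(ii) Rule C can use the center of the largest ellipsoid inscribed in $K$ instead. A cut through that center multiplies the largest inscribed volume by at most $0.85$ \cite{Kha}. The same proof, applied to this volume, changes only the constants.
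\end{remark}

\section{Construction of the hard functions}\label{sec:hard}
\subsection{Derivation of the Construction}
We work in $\R\times\R^d$, $d\ge19$, with points $(t,u)$, and call $t$ the \emph{time}. Put
\[
\nu(u):=\sqrt d\,\norm u_\infty,\qquad \mathcal C(R):=\{u\mid\nu(u)\le R\},
\]
so that $\norm u\le\nu(u)\le\sqrt d\,\norm u$. A path $\gamma:\R\to\R^d$ defines a descending valley, the \emph{floor}
\begin{equation}\label{floor}
\Phi(t,u):=-t+\nu(u-\gamma(t)).
\end{equation}

Here is the idea. If $\gamma$ makes a random move in every time interval of constant length, then following the valley costs about $d$ queries per move. But an algorithm could query a late time directly. To prevent this we cover the floor by a \emph{plateau}, which rises with $t$ and carries no information, and we dig a trench along $\gamma$. The trench is deep, hence wide, and hides only the large moves of $\gamma$. We therefore widen it at intervals into \emph{chambers} and put a smaller copy of the whole construction into each chamber. The shape of a chamber does not depend on the place where the path leaves it. The next chamber lies at a distant random position. So the chambers have to be crossed one after another.

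\subsection{The Scales}
Let $\Lambda$ be a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $\Lambda$. Given $L_*\ge\Lambda$, define numbers $L_*=L_J>\dots>L_0$ by
\[
M_j:=\lfloor L_j^{1/9}\rfloor,\qquad L_{j-1}:=L_j/M_j,
\]
stopping at the first one below $\Lambda$, which receives the index $0$. Then $J\ge1$, $L_j^{8/9}\le L_{j-1}\le2L_j^{8/9}$, and $L_j\ge2L_{j-1}$. Since $L_0\ge\Lambda^{8/9}$, for each fixed $\alpha>0$
\begin{equation}\label{summable}
\sum_jL_j^{-\alpha}\to0\quad\text{as }\Lambda\to\infty,\text{ uniformly in }L_*.
\end{equation}
Put
\[
w_j:=L_j^{2/3},\qquad W_j:=L_j^{13/16},\qquad R_j:=L_j^{7/8},\qquad \ell_j:=12R_j,\qquad D_j:=7L_j .
\]
For $j\ge1$, each number in the list
\begin{equation}\label{scales}
1,\quad w_j,\quad W_{j-1},\quad R_{j-1},\quad W_j,\quad R_j,\quad L_{j-1}
\end{equation}
is at least $100$ times the preceding one. Indeed, up to a factor $2$ they equal $L_j^{\alpha/144}$ with $\alpha=0$, $96$, $104$, $112$, $117$, $126$, $128$. Define the durations
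\[
\sigma_0:=L_0,\qquad \sigma_j:=M_j(\sigma_{j-1}+4\ell_j)+2\ell_j .
\]
We have $\sigma_j/L_j\le\sigma_{j-1}/L_{j-1}+72L_j^{-1/72}$. So \eqref{summable} and \eqref{scales} give
\begin{equation}\label{duration}
\sigma_j\le2L_j,\qquad \sigma_{j-1}+2\ell_j\le3L_{j-1}.
\end{equation}
Finally, let $\beta(t)$ equal $0$ for $t\le0$, $6t^5-15t^4+10t^3$ on $[0,1]$, and $1$ for $t\ge1$. This function is $C^2$ and positive for $t>0$, with $0\le\beta'\le2$ and $|\beta''|\le6$.

\subsection{The Recursive Definition}
An \emph{instance of level $j$} is a random triple $(b,\gamma,F)$. The \emph{exit} $b$ is uniform in $\mathcal C(R_j)$, and $F$ is a function on $\R\times\R^d$. The path $\gamma$ is $C^2$ and satisfies
\begin{equation}\label{path}
\gamma=0\text{ on }(-\infty,0],\quad \gamma=b\text{ on }[\sigma_j,\infty),\quad
\nu(\gamma)\le2R_j,\quad\nu(\gamma')\le\tfrac12,\quad\nu(\gamma'')\le1/R_0 .
\end{equation}
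At level $0$ we take $\gamma(t)=\beta(t/L_0)\,b$ and $F=\Phi$.

Let $j\ge1$. We drop the index $j$ and replace the index $j-1$ by a minus sign; for example $R=R_j$ and $R_-=R_{j-1}$. Take points $c_1,\dots,c_{M+1}$ uniform in $\mathcal C(R)$ and instances $(b_m,\gamma_m,F_m)$, $1\le m\le M$, of level $j-1$, all independent. We call these instances the \emph{copies}. Put
\[
b:=c_{M+1},\qquad p_0:=0,\qquad p_m:=c_m+b_m,\qquad t_m:=3\ell+(m-1)(\sigma_-+4\ell).
\]

\emph{The path.} Let $\gamma=0$ for $t\le\ell$, and $\gamma=b$ for $t\ge t_{M+1}-\ell=\sigma$. On the $m$-th \emph{jump interval} $[t_m-2\ell,t_m-\ell]$, $1\le m\le M+1$, let
\begin{equation}\label{jump}
\gamma(t)=(1-\lambda)p_{m-1}+\lambda c_m,\qquad\lambda=\beta\big((t-t_m+2\ell)/\ell\big).
\end{equation}
Between two jumps let
\begin{equation}\label{between}
\gamma(t)=c_m+\gamma_m(t-t_m),\qquad t_m-\ell\le t\le t_m+\sigma_-+2\ell,\quad 1\le m\le M .
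\end{equation}
Since $\nu(c_m-p_{m-1})\le3R$, the conditions \eqref{path} hold. Moreover $\norm{\gamma''}\le1/R\le1/w$ outside the intervals $[t_m,t_m+\sigma_-]$, and $\norm{\gamma-c_m}\le2R_-$ on the interval in \eqref{between}.

\emph{The holes.} The function
\[
h(t,v):=1-\beta\Big(\frac{\norm v-r(t)}{w}\Big),\qquad r(t):=-w+(4R_-+w)\,\beta(t/\ell),
\]
describes a hole that opens slowly. We have $0\le r'\le\frac12$ and $|r''|\le1/w$. The function $h$ equals $0$ if $t\le0$ or $\norm v\ge5R_-$, and it equals $1$ if $t\ge\ell$ and $\norm v\le4R_-$. It also vanishes near each point $(0,v)$ with $v\ne0$. The \emph{trench} and the \emph{chambers} are
\begin{align*}
\chi_0(t,u)&:=1-\beta\big(\norm{u-\gamma(t)}/w-1\big),\\
\chi_m(t,u)&:=h(t-t_m+\ell,\,u-c_m)\,\Big(1-\beta\big((t-t_m-\sigma_-)/\ell\big)\Big),\qquad1\le m\le M.
\end{align*}
Thus $\chi_0=1$ if $\norm{u-\gamma(t)}\le w$, and $\chi_0=0$ if $\norm{u-\gamma(t)}\ge2w$. For $m\ge1$,
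\begin{equation}\label{chamber}
\begin{aligned}
\chi_m&=1&&\text{on }[t_m,t_m+\sigma_-]\times B(c_m,4R_-),\\
\chi_m&=0&&\text{outside }[t_m-\ell,t_m+\sigma_-+\ell]\times B(c_m,5R_-).
\end{aligned}
\end{equation}

\emph{The function.} The plateau, the perforated plateau and the shifted copies are
\begin{align*}
\Pi(t,u)&:=t+(\nu(u)-2R)_+,\qquad\qquad \Psi:=\Pi-D\sum_{m=0}^M\chi_m,\\
E_m(t,u)&:=F_m(t-t_m,u-c_m)-t_m-D\,h(t-t_m-\sigma_--\ell,\,u-p_m).
\end{align*}
The last term of $E_m$ removes the $m$-th copy from the trench after its chamber has closed. With $I_m:=[t_m,t_m+\sigma_-+2\ell]$ and $\Phi$ as in \eqref{floor}, define
\begin{equation}\label{F}
F:=\begin{cases}\max\{\Phi,\Psi,E_m\}&\text{if }t\in I_m,\ 1\le m\le M,\\ \max\{\Phi,\Psi\}&\text{at all other times.}\end{cases}
\end{equation}

\subsection{The Instances are Para-Convex}
\begin{lemma}\label{lem:basic}
Every instance of level $j$ has the following properties.
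\begin{itemize}
\item[(i)] $F$ is continuous and $\Phi\le F\le\Phi+2t_+$.
\item[(ii)] $F=\Phi$ wherever $t\le3L_j$ and $\norm{u-\gamma(t)}\le1$.
\end{itemize}
If $j\ge1$, it also has the following properties.
\begin{itemize}
\item[(iii)] $\Pi-D<\Phi$ for $t\le3L$. If $t>\ell$ and $\chi_0,\dots,\chi_M$ vanish near $(t,u)$, then $F=\Pi$ near $(t,u)$.
\item[(iv)] Near each point, $F$ coincides with one of the expressions in \eqref{F}. The expression containing $E_m$ is needed only at points with $t\in I_m$.
\end{itemize}
\end{lemma}
\begin{proof}
The case $j=0$ is trivial. Let $j\ge1$ and assume the lemma for level $j-1$. From $\nu(\gamma)\le2R$ we get
\begin{equation}\label{sandwich}
\Phi+2t-4R\le\Pi\le\Phi+2t .
\end{equation}
On the interval in \eqref{between} we have $\Phi(t,u)=\Phi_m(t-t_m,u-c_m)-t_m$, where $\Phi_m$ is the floor of the $m$-th copy. So for $t\in I_m$,
\begin{equation}\label{Em}
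E_m\le\Phi+2(t-t_m)-D\,h(t-t_m-\sigma_--\ell,u-p_m)<\Pi ,
\end{equation}
where the last step uses $2t_m>4R$. The inequalities in (i) and both claims in (iii) follow from \eqref{sandwich} and \eqref{Em}. At a point as in (ii) we have $\chi_0=1$, hence $\Psi<\Phi$. If moreover $t\in I_m$, then $E_m\le\Phi$ by \eqref{duration} and (ii) for the copy. This proves (ii).

For (iv), only the ends of $I_m$ need attention. On $[t_m-\ell,t_m]$ we have $E_m=\Phi$ by (i) for the copy, so the first expression is valid on both sides of $t_m$. Now let $t$ be the right end of $I_m$, where $\gamma(t)=p_m$. If $\norm{u-p_m}\le4R_-$, then \eqref{Em} gives $E_m\le\Phi+6L_--D<\Phi$. Otherwise all $\chi_i$ vanish at $(t,u)$, and $E_m<\Pi=\Psi$. In both cases the second expression is valid near $(t,u)$, by continuity of the pieces. This proves (iv), and with it the continuity of $F$.
\end{proof}

\begin{lemma}\label{lem:convex}
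At every level $j$, the function $F$ is para-convex with respect to $1$ and Lipschitz with constant $C(\sqrt d+L_j^{1/3})$.
\end{lemma}
\begin{proof}
The floor is the maximum of the functions $-t\pm\sqrt d\,(u-\gamma(t))_i$, $1\le i\le d$. By \eqref{path} it is para-convex with respect to $1/R_0$ and $(2+\sqrt d)$-Lipschitz. The plateau is convex and has the same Lipschitz bound.

Let $j\ge1$. Because $\beta$ is nondecreasing,
\[
-D\,h(t,v)=\max_{\norm e=1}D\Big(\beta\Big(\frac{\la e,v\ra-r(t)}{w}\Big)-1\Big).
\]
Each function under the maximum is $C^2$. Its gradient has norm at most $CD/w\le CL^{1/3}$, and its Hessian has norm at most $CD/w^2\le CL^{-1/3}$. The function $-D\chi_m$, $m\ge1$, has a representation with the same bounds, since its extra factor lies in $[0,1]$ and $\ell\ge w$. So does $-D\chi_0$ at times outside the intervals $[t_m,t_m+\sigma_-]$, since $\norm{\gamma'}\le\frac12$ and $\norm{\gamma''}\le1/w$ there.

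Suppose $\Psi$ is active at a point with $t\in[t_m,t_m+\sigma_-]$. Then $\chi_m\ne1$ by Lemma~\ref{lem:basic}(iii), so $\norm{u-c_m}>4R_-$ and $\norm{u-\gamma(t)}>2R_->2w$. Thus $\chi_0$ vanishes near that point. Also, near any point at most one of $\chi_1,\dots,\chi_M$ is nonzero.

By Lemma~\ref{lem:basic}(iv), $F$ is locally the maximum of its active pieces. Induction on $j$ and (W1) now show that $F$ is para-convex with respect to $1/R_0+C\sum_{i\le j}L_i^{-1/3}$, and Lipschitz with constant $2+\sqrt d+C\sum_{i\le j}L_i^{1/3}$. The claim follows from \eqref{summable} and $L_i\ge2L_{i-1}$.
\end{proof}

\subsection{Absence of Stationary Points}
Saddle points and local maxima are stationary too, so the plateaus must not create any. A single direction of descent, backward in time and toward the path, excludes them at all levels at once.

\begin{lemma}\label{lem:slope}
At every level $j$, if $t<3L_j$ and $\zeta\in\partial F(t,u)$, then $\norm\zeta\ge1/6$.
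\end{lemma}
\begin{proof}
If $u=\gamma(t)$, then $F=\Phi$ nearby by Lemma~\ref{lem:basic}(ii). The derivative in the direction $(1,\gamma'(t))$ is $-1$, and (W2) gives the claim. Now let $u\ne\gamma(t)$, and put
\[
e:=\frac{u-\gamma(t)}{\norm{u-\gamma(t)}},\qquad V:=(-1,\,-\gamma'(t)-2e).
\]
Since $\norm V\le3$, it suffices to prove $F'((t,u);V)\le-\frac12$. We do so for all $t$, by induction on $j$. By Lemma~\ref{lem:basic}(iv) we may treat each piece separately. All derivatives below are taken in the direction $V$.

\emph{The floor.} The vector $u-\gamma(t)$ has derivative $-2e$. So $\Phi$ has derivative $1-2\nu(e)\le-1$. This settles $j=0$.

\emph{The plateau.} The convex function $(\nu(\cdot)-2R)_+$ is minimal at $\gamma(t)$. Its derivative at $u$ is therefore at most $0$ along $-2e$, and it is at most $\nu(\gamma'(t))\le\frac12$ along $-\gamma'(t)$. By subadditivity, $\Pi$ has derivative at most $-\frac12$.

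\emph{The holes.} We show that each $\chi_m$ has nonnegative derivative, so that $\Psi$ has derivative at most $-\frac12$. For $\chi_0$ this holds because $\norm{u-\gamma(t)}$ decreases. For $m\ge1$ we may assume $t_m-\ell\le t\le t_m+\sigma_-+\ell$. The second factor of $\chi_m$ does not decrease when $t$ decreases. For the first factor there are three cases.
\begin{itemize}
\item If $t\le t_m$, then $\gamma(t)=c_m$ and $\gamma'(t)=0$. So $\norm{u-c_m}-r(t-t_m+\ell)$ has derivative at most $-2+\frac12$.
\item If $t>t_m$ and $\norm{u-c_m}<4R_-$, the factor is locally constant.
\item If $t>t_m$ and $\norm{u-c_m}\ge4R_-$, then $r$ is locally constant. Since $\norm{\gamma(t)-c_m}\le2R_-$, the angle between $e$ and $u-c_m$ is at most $\pi/6$. So $\norm{u-c_m}$ has derivative at most $\frac12-\sqrt3$.
\end{itemize}
In each case the first factor has nonnegative derivative.

\emph{The copies.} Let $t\in I_m$. By \eqref{between}, $V$ is also the direction attached to the $m$-th copy at $(t-t_m,u-c_m)$. So the term $F_m$ in $E_m$ has derivative at most $-\frac12$. The function $h$ in $E_m$ vanishes nearby if $t<t_m+\sigma_-+\ell$. Otherwise $\gamma(t)=p_m$ and $\gamma'(t)=0$, and $h$ has nonnegative derivative as in the first case above.
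\end{proof}

\section{Complexity analysis}\label{sec:low}
A \emph{strategy} is a deterministic algorithm that makes an infinite sequence of queries $(t^k,u^k)$, $k=1,2,\dots$, to the function $F$ of a random instance of level $j$. Its \emph{hitting time} is
\[
\tau:=\inf\{k\mid\norm{u^k-b}\le W_j\}\in\{1,2,\dots,\infty\}.
\]
Define the integers $Q_0:=\lfloor d/2\rfloor$ and $Q_j:=M_jQ_{j-1}=Q_0L_j/L_0$. We show that $\tau$ is rarely much smaller than $Q_j$.

We need a volume estimate. Let $d/2\le k\le d$, and let $\xi$ be uniform in $[-R/\sqrt d,R/\sqrt d]^k$. A ball of radius $\varrho$ in $\R^k$ has volume at most $(2\pi e/k)^{k/2}\varrho^k$. Hence
\begin{equation}\label{ball}
\Prob(\norm{\xi-v}\le\varrho)\le(3\varrho/R)^k\qquad\text{for every }v\in\R^k .
\end{equation}

The proof for level $0$ reconstructs a run from the set of coordinates it has seen, in the manner of sample compression \cite{LW}.

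\begin{lemma}\label{lem:base}
At level $0$, every strategy satisfies $\Prob(\tau\le Q_0)\le48L_0^{-1/16}$.
\end{lemma}
\begin{proof}
The answer to a query with $t\le0$ does not depend on $b$. For a query with $t>0$, put $\lambda=\beta(t/L_0)>0$, and call a coordinate $i$ \emph{active} if it maximizes $|u_i-\lambda b_i|$. Let $S_k$ consist of the index $1$ and all coordinates that are active in one of the first $k$ queries.

For a nonempty $S\subseteq\{1,\dots,d\}$, consider the \emph{$S$-run} of the strategy. In it, queries with $t>0$ are answered for the function
\[
-t+\sqrt d\,\max_{i\in S}|u_i-\beta(t/L_0)b_i|,
\]
and the other queries are answered correctly. The $S$-run depends only on $(b_i)_{i\in S}$. If $S\supseteq S_{k-1}$, then by (W3) its first $k$ queries are those of the true run.

Almost surely, for every $S$ and every query of the $S$-run with $t>0$, the numbers $|u_i-\lambda b_i|$, $i\notin S$, are distinct. Taking $S=S_{k-1}$, we see that the $k$-th true query adds at most one index. So $|S_{Q_0-1}|\le Q_0\le d/2$.

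Consequently, if $\tau\le Q_0$, then almost surely there is a set $S$ with $1\le|S|\le d/2$ such that one of the first $Q_0$ queries of the $S$-run has $\norm{u-b}\le W_0$. For a fixed $S$ and a fixed query number, apply \eqref{ball} to the coordinates outside $S$. Summing, we obtain
\[
\Prob(\tau\le Q_0)\le2^d\,d\,(3W_0/R_0)^{d/2}\le(48L_0^{-1/16})^{d/2}\le48L_0^{-1/16}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
Let $j\ge1$ and $\kappa\ge0$. Suppose every strategy at level $j-1$ satisfies $\E\min\{\tau,Q_{j-1}\}\ge(1-\kappa)Q_{j-1}$. Then every strategy at level $j$ satisfies
\[
\E\min\{\tau,Q_j\}\ge\big(1-\kappa-CL_j^{-1/18}\big)Q_j .
\]
\end{lemma}
\begin{proof}
We use the abbreviations of Section~\ref{sec:hard}. Let $\mathcal G_m$ be the $\sigma$-field generated by $c_1,\dots,c_m$ and the copies $1,\dots,m-1$. It determines $F$ on the open set $\{t<t_m\}$.

\emph{Step 1: an ideal run.} We run the strategy with modified answers, in stages $m=1,\dots,M$. A query $(t,u)$ made in stage $m$ is a \emph{hit} if $\norm{u-p_m}\le W_-$. A query that is not a hit is answered for the function
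\begin{itemize}
\item[(a)] $F$, if $t<t_m$;
\item[(b)] $\max\{F_m(t-t_m,u-c_m)-t_m,\ \Pi-D\chi_m\}$, if $t_m\le t\le t_m+\sigma_-+\ell$;
\item[(c)] $\Pi$, if $t>t_m+\sigma_-+\ell$.
\end{itemize}
A hit is answered for $F$ if $t<t_{m+1}$ and for $\Pi$ otherwise, and it ends the stage. The ideal run ends with stage $M$. Let $\tau_m$ be the number of queries in stage $m$, with $\tau_m=\infty$ if this stage is not reached or not completed.

The history before stage $m$ is $\mathcal G_m$-measurable, and the $m$-th copy is independent of $\mathcal G_m$. By (W3), the answers (a)--(c) can be computed from $\mathcal G_m$ and the answer for $F_m$ at $(t-t_m,u-c_m)$. So, conditionally on $\mathcal G_m$, applying (a)--(c) indefinitely defines a strategy against the $m$-th copy. Its hitting time is $\tau_m$. Hence
\begin{equation}\label{sum}
Z:=\sum_{m=1}^M\min\{\tau_m,Q_-\}\quad\text{satisfies}\quad Z\le Q\ \text{ and }\ \E Z\ge(1-\kappa)Q .
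\end{equation}

\emph{Step 2: lucky queries are rare.} Put $\lambda_0:=W_-/(6R)$. A query $(t,u)$ in stage $m$ of the ideal run is \emph{lucky} if one of the following holds:
\begin{itemize}
\item[(L1)] $\norm{u-c_i}\le W$ for some $i$ with $m<i\le M+1$;
\item[(L2)] $t$ lies in the $i$-th jump interval for some $i>m$, the coefficient in \eqref{jump} satisfies $\lambda\ge\lambda_0$, and $\norm{u-\gamma(t)}\le2w$.
\end{itemize}
Fix $k$ and $m$. The event that the $k$-th query is made in stage $m$, and the query itself on this event, are determined by $\mathcal G_m$ and the $m$-th copy. Condition on these data. By \eqref{ball}, (L1) has probability at most $M(3W/R)^d$. In (L2), $i$ and $\lambda$ are determined by $t$. If we also condition on $p_{i-1}$, then $c_i$ is still uniform and has to lie in a given ball of radius $2w/\lambda\le12Rw/W_-$. So (L2) has probability at most $(36w/W_-)^d$.

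For a fixed $k$ the events belonging to different $m$ are disjoint. Also $Q\le dL$, $M\le L^{1/9}$, $W/R=L^{-1/16}$ and $w/W_-\le L^{-1/18}$. The probability that one of the first $Q$ ideal queries is lucky is therefore at most
\begin{equation}\label{lucky}
dL\Big(L^{1/9}(3L^{-1/16})^d+(36L^{-1/18})^d\Big)\le CL^{-1/18}.
\end{equation}
Here we used $d\,x^d\le19x^{19}$ for $d\ge19$ and $0\le x\le\frac12$, together with $\frac{10}9-\frac{19}{16}<-\frac1{18}$.

\emph{Step 3: a query that is not lucky is answered correctly.} Nothing has to be shown when the answer is given for $F$.

Consider case (b). Since $u\ne p_m$, the function $h$ in $E_m$ vanishes near $(t,u)$. Thus $E_m=F_m(t-t_m,u-c_m)-t_m\ge\Phi$ near this point. If $\norm{u-\gamma(t)}>2w$, then also $\Psi=\Pi-D\chi_m$ nearby, and the answer is correct. Suppose $\norm{u-\gamma(t)}\le2w$. The query is not a hit, so $\gamma(t)\ne p_m$ and hence $t<t_m+\sigma_-$. Moreover $\norm{u-c_m}\le2R_-+2w<4R_-$, so $\chi_m(t,u)=1$. By Lemma~\ref{lem:basic}(iii), both $\Psi$ and $\Pi-D\chi_m$ lie below $\Phi$ near $(t,u)$. Again the answer is correct.

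It remains to consider answers given for $\Pi$. In that case $t>t_m+\sigma_-+\ell$, and the query is not a hit with $t<t_{m+1}$. By \eqref{chamber}, the chambers $\chi_1,\dots,\chi_m$ vanish near $(t,u)$. So do the later chambers, because (L1) fails and $W>5R_-$. By Lemma~\ref{lem:basic}(iii) it suffices to show $\norm{u-\gamma(t)}>2w$. Suppose the contrary. There are three cases.
\begin{itemize}
\item If $t\in I_m$, then $\gamma(t)=p_m$, and the query is a hit with $t<t_{m+1}$.
\item If $t$ lies in the $i$-th jump interval, $i>m$, then $\lambda<\lambda_0$ because (L2) fails. So $\norm{u-p_{i-1}}\le2w+3R\lambda_0\le W_-$. For $i=m+1$ the query is a hit with $t<t_{m+1}$. For $i>m+1$ we get $\norm{u-c_{i-1}}\le W_-+R_-\le W$, which is (L1).
\item At all other times, $\gamma(t)$ is within $2R_-$ of some $c_i$ with $m<i\le M+1$. This again gives (L1).
\end{itemize}
Each case is a contradiction.

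\emph{Step 4: conclusion.} The ideal run makes at least $Z$ queries. Suppose none of its first $Q$ queries is lucky. By Step 3, its first $Z$ queries are those of the true run. None of them has $\norm{u-b}\le W$, since that would be (L1) with $i=M+1$. Hence $\min\{\tau,Q\}\ge Z$ on this event. The lemma now follows from \eqref{sum} and \eqref{lucky}.
\end{proof}

\begin{theorem}\label{th:lower}
There are absolute constants $c_*,C_*>0$ with the following property. Let $n\ge20$, and suppose the numbers in \eqref{TG} satisfy $C_*\le T\le c_*\Gamma^3$. For every randomized algorithm that makes at most
\[
c_*\min\{n,\Gamma^2\}\,T
\]
queries, there is an $f\in\mathcal F_n(\rho,G,\Delta)$ on which its output is $\epsilon$-stationary with probability at most $1/5$.
\end{theorem}
\begin{proof}
Let $C_1$ be the constant in Lemma~\ref{lem:convex}, and put
\[
L_*:=T/98,\qquad d:=\min\big\{n-1,\ \lfloor\Gamma^2/(14C_1)^2\rfloor\big\}.
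\]
Take $C_*=98\Lambda$ and $c_*\le(14C_1)^{-3}$. Then $L_*\ge\Lambda$ and $\Gamma/(14C_1)\ge T^{1/3}\ge5$. Hence $d\ge19$, $d\ge\min\{n,\Gamma^2\}/C$, and
\begin{equation}\label{lip}
7C_1(\sqrt d+L_*^{1/3})\le\Gamma .
\end{equation}

Draw an instance $(b,\gamma,F)$ of level $J$, and let $\hat F:=\max\{F,-\sigma_J\}$. We claim that
\begin{equation}\label{where}
\zeta\in\partial\hat F(t,u)\ \text{ and }\ \norm\zeta<1/6\quad\Longrightarrow\quad\norm{u-b}\le2w_J .
\end{equation}
If $t<\sigma_J$, then $F\ge-t>-\sigma_J$. So $\hat F=F$ nearby, and Lemma~\ref{lem:slope} excludes such a $\zeta$. If $t\ge\sigma_J$ and $\norm{u-b}>2w_J$, then $\hat F=\Pi$ nearby by Lemma~\ref{lem:basic}(iii), and every subgradient has first coordinate $1$. This proves \eqref{where}.

Let $\alpha:=7\epsilon/\rho$. For $x\in\R^n$ let $\bar x\in\R\times\R^d$ consist of the first $d+1$ coordinates of $x/\alpha$, and define
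\[
f(x):=\rho\alpha^2\,\hat F(\bar x).
\]
By Lemma~\ref{lem:convex} and \eqref{lip}, $f$ is para-convex with respect to $\rho$ and $G$-Lipschitz. Also $f(0)=0$ and $f\ge-2L_*\rho\alpha^2=-\Delta$. So $f\in\mathcal F_n(\rho,G,\Delta)$. By (W3), the answer for $f$ at $x$ is determined by the answer for $F$ at $\bar x$.

Suppose $x$ is $\epsilon$-stationary, and let $p=P_{2\rho}(x)$. By \eqref{prox}, $\norm{\bar x-\bar p}\le1/14$, and $\partial\hat F(\bar p)$ contains a vector of norm at most $1/7$. By \eqref{where}, the $u$-component of $\bar x$ lies within $2w_J+1/14\le W_J$ of $b$.

Now fix the seed of an algorithm that makes at most $Q_J/4$ queries. Append its output as one more query, and repeat that query forever. This is a strategy at level $J$. If the output is $\epsilon$-stationary, then $\tau\le Q_J/4+1\le Q_J/2$. On the other hand, Lemmas~\ref{lem:base} and~\ref{lem:step} and \eqref{summable} give
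\[
\E\min\{\tau,Q_J\}\ge\Big(1-C\sum_jL_j^{-1/18}\Big)Q_J\ge0.9\,Q_J .
\]
Hence $\Prob(\tau\le Q_J/2)\le1/5$. Averaging over the seed and applying Fubini's theorem, we find one instance on which the algorithm succeeds with probability at most $1/5$. Finally,
\[
\frac{Q_J}4=\frac{\lfloor d/2\rfloor L_*}{4L_0}\ge\frac{dT}{12\cdot98\,\Lambda},
\]
and this is at least $c_*\min\{n,\Gamma^2\}T$ if $c_*$ is small enough.
\end{proof}

\begin{corollary}\label{cor:main}
Assume \eqref{regime}. The least number of queries with which a deterministic algorithm finds an $\epsilon$-stationary point of every $f\in\mathcal F_n(\rho,G,\Delta)$ is
\[
\Theta\Big(\min\Big\{n,\frac{G^2}{\epsilon^2}\Big\}\,\frac{\rho\Delta}{\epsilon^2}\Big),
\]
with absolute constants. The same holds for randomized algorithms that succeed with probability at least $1/2$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{th:lower}. For the upper bound, apply Theorem~\ref{th:upper} with $x^0=0$ and $a=\rho$. Use rule C if $n\le\Gamma^2$ and rule Q otherwise, and recall that $T\ge\ln\Gamma$.
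\end{proof}

\section{Concluding remarks}
For Lipschitz para-convex functions in dimension $n\ge20$, and in the range \eqref{regime}, we have found the oracle complexity of approximate stationarity up to constant factors. In the language of bundle methods, $O(T)$ major iterations suffice, and the optimal total work is $\Theta(\min\{n,\Gamma^2\})$ evaluations for each of these $T$ steps. The lower bound is independent of the subproblem. It applies to the linear programming method of \cite{LEL} as well as to methods that solve quadratic programs. The upper bound shows that, with suitable trial points, keeping the convexified cutting planes removes the Lipschitz constant from the leading term.

Several questions remain. Our lower bound does not cover $n<20$, and we have optimized neither this threshold nor the very small constant $c_*$. We do not know how far the condition $T\le c_*\Gamma^3$ can be relaxed, or whether the additive term $n\ln\Gamma$ is sharp when $T<\ln\Gamma$. Finally, rule C is expensive. It would be useful to attain the same number of evaluations with trial points that cost no more than one linear program each.

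\end{document}
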